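\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{The Decidability of Cloning under Polynomial Net-Approval Rules with Variable Number of Winners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a given candidate can be brought into a winning committee by making any number of copies of designated candidates. We settle the decidability of this problem for all generalized net-approval rules of Faliszewski, Slinko, and Talmon whose reward function $f$ and penalty function $g$ are polynomials. The problem is undecidable exactly when $f$ and $g$ have the same degree and either this degree is at least three, or it is two and $f$ has the larger leading coefficient. Undecidability holds for a fixed number of original candidates and for every way of breaking ties. For $f(x)=g(x)=x^3$ it also holds when every candidate may be copied, provided that tied committees count as winning.
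\end{abstract}

\section{Introduction}

We consider approval elections in which the votes determine both the members and the size of the committee. Such elections were studied by Kilgour~\cite{kil} and, from the computational side, by Faliszewski, Slinko, and Talmon~\cite{fst}; later work deals with proportionality~\cite{fkp} and shortlisting~\cite{lm}. Faliszewski et al.\ introduced the $(f,g)$-NAV rules. Under these rules, a voter who approves $x$ members of a committee and disapproves $y$ gives it $f(x)-g(y)$ points, and the committees with the most points win. They showed that winner determination can be NP-hard, and that for nonlinear $f$ and $g$ the fate of a candidate may depend on who else is running.

We ask whether one can tell when this dependence can be exploited by \emph{cloning}, that is, by adding candidates that have the same approvers as existing ones.

\subsection{When Do Copies of a Candidate Matter?}

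\noindent\textbf{Near-Duplicate Items.}\quad
When a rule is used to screen products or proposals, it may be easy to submit many versions of one item, and this can help a different item. Let $f(x)=2x^2$ and $g(y)=y^2$. Suppose that one voter approves $p$ and $c$, and seven voters approve only $c$. Then $\{c\}$ wins with $16$ points, against $15$ for $\{c,p\}$. If $c$ has a clone $c'$, then $\{c,c',p\}$ wins with $67$ points, against $64$ for $\{c,c'\}$.
\smallskip

\noindent\textbf{Party Lists.}\quad
If voters approve parties, then the nominees of a party are clones of each other. When a score is maximized over committees of a fixed size $k$, no party needs more than $k$ nominees, so there are finitely many possibilities to examine. When the size is variable, there is no such obvious limit.

\subsection{Our Contribution}

Clones were introduced by Tideman~\cite{tid}. Elkind, Faliszewski, and Slinko~\cite{efs} initiated the computational study of cloning, and Neveling and Rothe~\cite{nr} extended it to committees of fixed size. Both papers treat ranked ballots and separate polynomial-time cases from NP-hard ones. For a variable number of winners, Lackner and Maly~\cite{lm} consider resistance to clones as an axiom. We are not aware of an earlier undecidability result for cloning.

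In our problem the input specifies which candidates may be cloned, and the number of copies is unlimited. For polynomial $f$ and $g$, we prove the following.
\begin{enumerate}
\item The problem is undecidable if $\deg f=\deg g\ge3$ (Theorem~\ref{thm:high}), or if $\deg f=\deg g=2$ and $f$ has the larger leading coefficient (Theorem~\ref{thm:quad}). This includes the rule in the example above. The number of original candidates depends only on the rule, and tie-breaking plays no role.
\item In all other cases the problem is decidable (Proposition~\ref{prop:unequal} and Theorem~\ref{thm:quaddec}).
\item For $f(x)=g(x)=x^3$, with tied committees counted as winning, the problem is undecidable even if all candidates may be cloned (Theorem~\ref{thm:all}).
\end{enumerate}

\section{Preliminaries}

An election $E=(C,V)$ has $m$ candidates and $n$ voters. We identify each voter with the set of candidates that he or she approves.

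\begin{description}
\item[Polynomial NAV Rules.] Let $f,g\colon\naturals\to\naturals$ be nondecreasing, with $f(0)=g(0)=0$. The $(f,g)$-NAV rule outputs all sets $S\subseteq C$ that maximize $\sum_{v\in V}\bigl(f(|S\cap v|)-g(|S\setminus v|)\bigr)$. The rule is \emph{polynomial} if $f$ and $g$ are polynomials.
\end{description}
All rules below are polynomial. We write $d,e$ for the degrees of $f,g$ (the zero polynomial has degree $0$) and $a,b$ for their leading coefficients. We put $\Delta f(x)=f(x+1)-f(x)$.

\begin{description}
\item[$(f,g)$-Cloning.] We are given an election, a set of \emph{clonable} candidates, and a candidate $p$. We may replace each clonable candidate $c$ with $N_c\ge1$ copies, each having the same approvers as $c$; for the other candidates $N_c=1$. Can we do this so that some winning committee contains a copy of $p$?
\end{description}

A committee in the cloned election is described by a vector $z\in\naturals^C$ with $z\le N$. Its size is $|z|=\sum_c z_c$ and its score is
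\[
F(z)=\sum_{v\in V}\bigl(f(x_v)-g(y_v)\bigr),\qquad\text{where } x_v=\sum_{c\in v}z_c,\quad y_v=|z|-x_v .
\]
Call $z$ \emph{admissible} if $z_p\ge1$ and $z_c\le1$ for all non-clonable $c$. The \emph{box} of $z$ consists of all $z'\in\naturals^C$ with $z'_c\le\max(z_c,1)$ for each $c$. A \emph{witness} is an admissible vector that maximizes $F$ on its own box. A winning committee still wins when unused copies are deleted, so the answer is \emph{yes} if and only if a witness exists.

Our reductions use voters with nonnegative rational weights. Clearing denominators and repeating voters gives an ordinary election with the same winners. We reduce from the following form of Hilbert's tenth problem; the passage to quadratic constraints is standard (see Jeroslow~\cite{jer}).

\begin{lemma}\label{lem:h10}
There are constants $q,J\ge1$ for which the following problem is undecidable. We are given multilinear polynomials $P_1,\dots,P_J\in\mathbb{Z}[u_1,\dots,u_q]$ of degree at most two, which take only odd values and include $1-2u_1,\dots,1-2u_q$. Is there a \emph{solution}, that is, a vector $u\in\naturals^q$ with $P_j(u)<0$ for all $j$?
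\end{lemma}
\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{mat}, there is a fixed polynomial equation with a positive integer parameter $\tau$ whose solvability in positive integers is undecidable, given $\tau$. Write it with positive coefficients on both sides, and introduce a variable for each intermediate value. This gives a fixed number of equations of the forms $u=1$, $u=\tau$, $u=u'$, $u=u'+u''$, and $u=u'u''$. By copying variables, we can assume that $u'$ and $u''$ are distinct. Replace each equation $P=0$ with $2P-1<0$ and $-2P-1<0$, and add the inequalities $1-2u_i<0$.
\end{proof}

We also use two decidability results. First, a set definable in Presburger arithmetic, the first-order theory of $(\naturals,+)$, can be effectively written as a finite union of sets of the form $z^0+\naturals z^1+\dots+\naturals z^r$~\cite{gs}. Second, it is decidable whether a system of rational linear inequalities together with \emph{one} rational quadratic inequality has an integer solution; Del Pia, Dey, and Molinaro~\cite{ddm} show that this problem is in NP.

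\section{Linear Rules and Rules with Unequal Degrees}

We begin with the cases in which cloning can be analyzed through a single unbounded variable. We may assume that no two clonable candidates have the same approvers, because extra copies of one can serve as extra copies of the other.

\begin{lemma}\label{lem:one}
Suppose that we know a bound $B\ge1$ and a set $W$ of voters such that, in every witness, $z_c\le B$ unless the set of approvers of $c$ is $W$. Then we can decide whether a witness exists.
\end{lemma}
\begin{proof}
At most one coordinate of a witness, say $\tau$, can exceed $B$. Fix the other coordinates, in one of finitely many ways. For $\tau\ge1$, the scores in the box are the values $P(\tau')$ with $0\le\tau'\le\tau$, for finitely many univariate polynomials $P$. Beyond a computable value of $\tau$, each $\max_{\tau'\le\tau}P(\tau')$ is either constant or equal to $P(\tau)$. From there on, being a witness is a finite conjunction of polynomial inequalities in $\tau$. Its truth value is constant beyond another computable bound, so a finite search suffices.
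\end{proof}

\begin{proposition}\label{prop:unequal}
If $d\ne e$ or $d=e\le1$, then $(f,g)$-\textsc{Cloning} is decidable.
\end{proposition}
\begin{proof}
If $d,e\le1$, then the score is additive and cloning has no effect on whether $p$ wins.

Let $d\ge2$ and $g(y)=\beta y$. Choose $B_0$ with $\Delta f(x)>n\beta$ for $x\ge B_0$, and $B>B_0$ with $f(X)-f(B_0)>n\beta X$ for $X\ge B$. Suppose that a voter $v$ approves a candidate with at least $B$ copies. Every winning committee has $x_v\ge B_0$, since otherwise adding everything that $v$ approves would improve it. By the choice of $B_0$, the committee then contains everything that $v$ approves. The remaining voters approve no candidate with $B$ or more copies, and the penalties are additive. Hence replacing each $N_c$ with $\min(N_c,B)$ does not change whether $p$ wins, and a finite search suffices.

It remains to treat $e\ge2$ with $d\ne e$. There are three cases.
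\begin{itemize}
\item \textbf{No voter approves both $p$ and a clonable candidate.} In a witness, each approver of $p$ has $x_v\le m$. Removing a copy of $p$ does not raise the score, so $\sum_{v\not\ni p}\Delta g(y_v-1)\le nf(m)$. Since $\Delta g$ is nonnegative and tends to infinity, we can compute $B\ge1$ with $y_v\le B$ for all $v\not\ni p$. A candidate with $z_c>B$ is clonable, so its approvers are exactly the voters who disapprove $p$. Lemma~\ref{lem:one} applies.

\item \textbf{Some voter approves $p$ and a clonable candidate $c$, and either $d>e$, or $d\ge2$ and everybody approves $c$.} Clone only $c$, and let $N_c\to\infty$. The score of the committee of all copies of $c$ tends to infinity, so $z_c\to\infty$ in the winning committees. If $p$ were missing from such a committee, then adding it would gain $\Omega(z_c^{d-1})$ points. It would lose $O(z_c^{e-1})$ points if $d>e$, and $O(1)$ points if everybody approves $c$. Thus the answer is \emph{yes}.

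\item \textbf{Neither of the above holds.} Then $d<e$, and either $d\le1$ or no clonable candidate is approved by everybody. Let $k$ be the number of members of a witness that somebody disapproves. Some voter has $y_v\ge k/n$, and we obtain
\[
g(\lceil k/n\rceil)\le nf(k+m).
\]
If $d\le1$, this follows by removing those $k$ members. Otherwise $|z|\le k+m$, and it follows by comparison with the empty committee. The inequality gives a computable bound on $k$, and Lemma~\ref{lem:one} applies with $W=V$.\qedhere
\end{itemize}
\end{proof}

\section{Rules with Equal Degrees of Three or More}

When the degrees are equal, rewards and penalties can cancel in committees of any size. The next lemma lets us insert a chosen form into the score. It uses the standard Fourier basis for biased product distributions~\cite{odo}. For a polynomial $H$, let $\|H\|$ be the sum of the absolute values of its coefficients.

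\begin{lemma}\label{lem:form}
Suppose that $h_k(x)=f(x)-g(k-x)$ has degree at most $s\ge1$ in $x$, and let $\lambda(k)$ be the coefficient of $x^s$. Let $(\xi_c)_{c\in C}$ be independent $0/1$ variables with rational means $\pi_c$, and put $F_0(z)=\EE\,h_{|z|}(\sum_c\xi_cz_c)$. Let $H$ be a rational multilinear form, homogeneous of degree $s$. Suppose that, for some $\rho>0$, we have $\|H\|\le\rho^s$ and $H$ involves only candidates with $\pi_c\in[\rho,1-\rho]$. Then we can construct voters of total weight one whose score is
\[
F_0(z)+s!\,\lambda(|z|)\,H(z).
\]
\end{lemma}
\begin{proof}
For the candidates in $H$, let $\chi_c=(\xi_c-\pi_c)/(\pi_c(1-\pi_c))$. Give the ballot $\xi$ the weight $\Pr(\xi)(1+H(\chi))$. The weights are nonnegative because $|\chi_c|\le1/\rho$, and they sum to one because $\EE\chi_c=0$. For every function $\psi$ we have $\EE[\chi_c\psi(\xi_c)]=\psi(1)-\psi(0)$. Thus a monomial $\prod_{c\in T}\chi_c$ applies $s$ finite differences to $h_{|z|}$, with steps $z_c$ for $c\in T$. The result is $s!\,\lambda(|z|)\prod_{c\in T}z_c$.
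\end{proof}

Our two main reductions share one idea. For each inequality we create several \emph{rivals} of $p$, who are better than $p$ exactly when the inequality fails. We also make sure that a winning committee containing $p$ has too few rivals to exhaust any of these groups. Then $p$ can win only if all the inequalities hold.

\begin{theorem}\label{thm:high}
If $d=e\ge3$, then $(f,g)$-\textsc{Cloning} is undecidable. This holds for a fixed number of candidates, and under the promise that either some cloning puts $p$ in every winning committee, or no cloning puts $p$ in any.
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:form} with $s=d$ and $\lambda=a-(-1)^db$, unless $d$ is even and $a=b$. In that case we use $s=d-1$, and $\lambda(k)$ equals $dbk$ plus a constant. In both cases $s\ge3$.

Fix an integer $\nu\ge1$ such that $\lambda(k)$ has a constant nonzero sign for $k\ge\nu$, and such that for all $x\in\naturals$,
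\begin{equation}\label{eq:growth}
\max(x-\nu,0)^{d-1}\le\frac{\Delta f(x)}{da},\ \frac{\Delta g(x)}{db}\le(x+\nu)^{d-1}.
\end{equation}
Fix an integer $r\ge3$ with $(r-2)a\ge16^{d-1}b$. Below we choose a small weight $w$ and a large integer $A$, both depending only on the rule. Put $L=A+(r+1)\nu$.

Given $P_1,\dots,P_J$ as in Lemma~\ref{lem:h10}, we create the following candidates.
\begin{enumerate}
\item There are $A$ non-clonable \emph{anchors}.
\item There are $r$ \emph{groups} of clonable candidates. Each group contains one filler. The first group also contains $q$ \emph{variable candidates}, whose multiplicities in a committee we denote by $u_1,\dots,u_q$.
\item There are $1+JL$ non-clonable \emph{tests}: the candidate $p$, and $L$ rivals for each $P_j$. We write $t$ for the number of tests in a committee and $t_j$ for the number of rivals for $P_j$ in it.
\end{enumerate}
Let $\hat P_j$ be a homogeneous multilinear form of degree $s-1$ obtained by multiplying each monomial of $P_j$ by distinct anchor variables. The voters are as follows.
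\begin{enumerate}
\item A \emph{universal voter} of weight $1/(da)$ approves everybody.
\item For each group, a \emph{group voter} of weight $r^{d-2}/(db)$ approves everybody except this group and the tests.
\item The \emph{encoding voters} come from Lemma~\ref{lem:form}, with all weights multiplied by $w$. We take $\pi_c=\pi=b/(a+b)$ for tests and $\pi_c=1/2$ otherwise, and $H=\varepsilon\sum_jt_j\hat P_j$. Here $\varepsilon$ is rational, has the eventual sign of $\lambda$, and is small enough in absolute value for the lemma.
\end{enumerate}

\emph{The encoding voters have little influence.} Consider a committee of size $k$ with $t$ tests. There is an integer $\Gamma\ge1$, depending only on the rule, such that adding one candidate changes the score from the encoding voters by at most $w\Gamma(k+1)^{d-1}$ in absolute value, and adding $p$ changes it by at most $w\Gamma(t+1)(k+1)^{d-2}$. The first bound follows from~\eqref{eq:growth}. For the second, note that adding $p$ changes $F_0$ by
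\[
\pi\,\EE\Delta f(X+T)-(1-\pi)\,\EE\Delta g(Y+T').
\]
Here $X$ and $Y$ count the approved and disapproved non-tests, and $0\le T,T'\le t$. Dropping $T$ and $T'$ causes an error of $O(t(k+1)^{d-2})$. What remains is $O((k+1)^{d-2})$, since $X$ and $Y$ have the same distribution and $\pi\Delta f-(1-\pi)\Delta g$ has degree at most $d-2$. The term $s!\,\lambda H$ changes only if $\lambda$ is nonconstant. In that case $d\ge4$ and the change is $O(|H(z)|)=O((k+1)^2)$. We set $w=2^{-d}/\Gamma$.

\emph{Adding a non-test.} Let $k\ge8\nu$. We claim that adding an anchor raises the score by at least $2^{-d}$, and that so does adding a member of a group if $t\le k/2$. The universal voter gains at least $(k-\nu)^{d-1}\ge2^{1-d}(k+1)^{d-1}$, and the encoding voters lose at most half of the latter amount. It remains to see that the group voters do not lose in total. This is clear for an anchor. When we add a member of a group, its own group voter loses at most $db(2k)^{d-1}$, before weighting. At most one group holds more than half of the selected non-tests, so at least $r-2$ other group voters approve at least $k/4$ members. Each of them gains at least $da(k/8)^{d-1}$. The claim follows from the choice of $r$.

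The total weight of the voters depends only on the rule. Hence the scores of committees of size at most $8\nu$ are bounded in absolute value by a constant. By the claim, we can fix $A>\max(d,8\nu,(r+1)\nu)$ so large that the set of anchors beats all these committees. Then every winning committee contains all the anchors.

\emph{Adding $p$.} Consider a committee that contains all the anchors but not $p$. Let it have $K_i$ members of group $i$, and put $K=\sum_iK_i$, so that $k=A+K+t$. When we add $p$, the universal and group voters contribute
\[
\mu=\frac{\Delta f(k)}{da}-r^{d-2}\sum_{i=1}^r\frac{\Delta g(K_i+t)}{db}.
\]
If $t\ge L$, then $K+rt-r\nu\ge k+\nu+t$. By~\eqref{eq:growth} and convexity,
\[
\mu\le(k+\nu)^{d-1}-(K+rt-r\nu)^{d-1}\le-t(k+1)^{d-2}.
\]
If $t=0$ and $K_1=\dots=K_r$, then $K+r\nu\le k-\nu-1$, and
\[
\mu\ge(k-\nu)^{d-1}-(K+r\nu)^{d-1}\ge(k-\nu)^{d-2}\ge2^{2-d}(k+1)^{d-2}.
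\]
The encoding voters contribute at most $2^{-d}(t+1)(k+1)^{d-2}$ in absolute value. So adding $p$ lowers the score in the first case and raises it in the second.

\emph{Correctness.} Apart from $H$, the score treats all tests alike. Hence, when all anchors are present, exchanging $p$ for an unselected rival for $P_j$ changes the score by a positive multiple of $P_j(u)$.

Suppose that, after some cloning, a winning committee contains $p$. It has fewer than $L$ other tests, as otherwise removing $p$ would improve it. So the exchange is available for every $j$, and $P_j(u)\le0$. These values are odd, so $u$ is a solution.

Conversely, let $u$ be a solution; its entries are positive. Take $u_i$ copies of the $i$th variable candidate, and clone the fillers so that all groups have the same size. As this size grows, the score of the set of all non-tests tends to infinity. Thus eventually every winning committee is so large that $t\le k/2$, and then it contains all the non-tests. Suppose that it does not contain $p$. If it has no test, then adding $p$ improves it. If it has a rival, then replacing this rival with $p$ improves it. So every winning committee contains $p$.
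\end{proof}

The proof needs the anchors to be non-clonable. For the simplest cubic rule we can do without any such restriction.

\begin{theorem}\label{thm:all}
For $f(x)=g(x)=x^3$, $(f,g)$-\textsc{Cloning} is undecidable even if all candidates are clonable and their number is fixed.
\end{theorem}
\begin{proof}
With all $\pi_c=1/2$, Lemma~\ref{lem:form} gives $F_0=0$ and $\lambda=2$. By scaling the weights, we can therefore obtain any rational multilinear cubic form as a score.

We create the candidate $p$, some rivals, and $2q+2$ \emph{main} candidates with multiplicities $u_0,\dots,u_q$ and $u'_0,\dots,u'_q$. Put $U=\sum_iu_i$, $U'=\sum_iu'_i$, and $K=U+U'$. There is one rival, with multiplicity $t_l$, for each quadratic form $R_l$ in the following list:
\begin{enumerate}
\item $R_0=12UU'+6u_0U'$;
\item the forms $\pm(u_i-u'_i)u_{i+1}$ for $0\le i\le q$, with indices taken modulo $q+1$;
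\item for each $j$, a bilinear form in $(u,u')$ that equals $P_j(u_1,\dots,u_q)$ when $u=u'$ and $u_0=1$.
\end{enumerate}
Let $e_i$ denote the elementary symmetric polynomial of degree $i$ in the main multiplicities, and let $K'=|z|-t_0\ge K$. We construct an election with the score
\[
F=Me_3+\sum_lt_lR_l-z_pK\sum_lt_l-\bigl(3K'^2t_0+3K't_0^2+2t_0^3\bigr).
\]
The first three terms are multilinear. The last one comes from a voter who approves everybody except rival $0$, together with a voter who approves nobody. Put $\tilde R_0=R_0-3K^2-3K-2$ and $\tilde R_l=R_l$ for $l\ne0$, and take $M=4\sum_l\|\tilde R_l\|$. Adding one copy of rival $l$ to a committee of main candidates changes its score by $\tilde R_l$. If $u=u'$, then
\begin{equation}\label{eq:unit}
\tilde R_0=6U(u_0-1)-2.
\end{equation}

Suppose that a winning committee contains $p$. Its score is positive, because that of the set of main candidates is, and so $K>0$. It contains no rival, since otherwise removing the copies of $p$ would improve it. Thus its score is $Me_3$, and it must contain all copies of all main candidates. Replacing the copies of $p$ with one rival shows that $\tilde R_l\le0$ for all $l$. The second group of forms gives $u=u'$. Then~\eqref{eq:unit} gives $u_0=1$, and the third group shows that $(u_1,\dots,u_q)$ is a solution.

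Conversely, given a solution, extend it by $u_0=1$ and $u'=u$, and use these values as the numbers $N_c$ of copies of the main candidates. Let $K^*$ be their sum, and clone nobody else. Then $\tilde R_l(N)\le0$ for all $l$. Consider any committee $z$, and let $\delta$ be the largest value of $N_c-z_c$ over main candidates, attained at $c$. We have
\[
F(z)\le Me_3(z)+\sum_l\max\bigl(0,\tilde R_l(z)\bigr)\le Me_3(z)+2K^*\delta\sum_l\|\tilde R_l\|.
\]
Some main candidate other than $c$ has exactly one copy, and $N_c\le K^*/2-1$. Writing $N_{-c}$ for $N$ without coordinate $c$, we get
\[
e_3(N)-e_3(z)\ge\delta\,e_2(N_{-c})\ge\delta(K^*-N_c-1)\ge\delta K^*/2.
\]
Hence $F(z)\le Me_3(N)$. The committee consisting of $p$ and all copies of the main candidates attains this score.
\end{proof}

\begin{remark}
Unlike Theorem~\ref{thm:high}, this theorem relies on ties: the final committee also wins without $p$.
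\end{remark}

\section{Quadratic Rules}

We turn to $f(x)=ax^2+a'x$ and $g(y)=by^2+b'y$, with $a,b>0$. Now a rival can check only a linear inequality. If $a>b$, we obtain quadratic inequalities by comparing a committee with one in which a whole block of candidates is missing.

\begin{theorem}\label{thm:quad}
If $d=e=2$ and $a>b$, then $(f,g)$-\textsc{Cloning} is undecidable. This holds for a fixed number of candidates, and under the promise of Theorem~\ref{thm:high}.
\end{theorem}
\begin{proof}
Given $P_1,\dots,P_J$, we create the following \emph{ordinary} candidates.
\begin{enumerate}
\item There are $q+1$ variable candidates, with multiplicities $u=(u_0,\dots,u_q)$. We write $P_j(u)$ for $P_j(u_1,\dots,u_q)$.
\item For each $j$ there is a \emph{block} $I_j$ of $q+2$ \emph{items}.
\item For each item $i$ there is a \emph{price candidate} $i^*$.
\end{enumerate}
All of them are clonable except the one with multiplicity $u_0$. There are also $A$ non-clonable anchors, approved by everybody, and non-clonable tests, namely $p$ and the rivals specified below. Adding an anchor never lowers the score, so it suffices to consider winning committees that contain all the anchors. As before, $t$ is the number of selected tests.

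\emph{The basic score.} Let $\sigma_*=\sqrt b/(\sqrt a+\sqrt b)<1/2$. We apply Lemma~\ref{lem:form} with $s=2$, $\lambda=a-b$, and $\rho=\sigma_*/2$. Anchors have mean $1$, and ordinary candidates have a rational mean $\sigma$ slightly above $\sigma_*$. Tests have the mean $\pi$ given by $a\sigma\pi=b(1-\sigma)(1-\pi)$. This choice removes all products of a test and an ordinary candidate from $F_0$. Expanding the expectation gives
\[
F_0=\text{const}+\sum_c(\kappa z_c^2+\ell z_c)+2\eta\sum_{c<c'}z_cz_{c'}+\varphi(t),
\]
where the sums range over ordinary candidates, $\varphi(t)=\ell't-\gamma t^2$, and
\begin{gather*}
\kappa=a\sigma-b(1-\sigma),\quad \eta=a\sigma^2-b(1-\sigma)^2,\quad \gamma=b(1-\pi)^2-a\pi^2,\\
\ell=(2aA+a')\sigma-b'(1-\sigma),\\
\ell'=(2aA+a')\pi-b'(1-\pi)+(a-b)\pi(1-\pi).
\end{gather*}
Since $\sigma>\sigma_*$, we have $\pi<\sigma_*$ and $\gamma>0$. As $\sigma\to\sigma_*$, we have $\pi\to\sigma_*$, $\eta\to0$, and $\kappa\to\kappa_*=(a-b)\sigma_*(1-\sigma_*)>0$.

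The lemma lets us add to $F_0$ any rational multilinear quadratic form in the non-anchors of norm at most $\theta=2(a-b)\rho^2$. We add four forms, each of norm at most $\theta/4$. The first two are
\[
2\varepsilon\sum_j\sum_{i<i'\in I_j}z_iz_{i'}\qquad\text{and}\qquad-2\eta\sum_{c<c'}z_cz_{c'}.
\]
We choose a rational $\varepsilon\in(0,\kappa_*)$ small enough for the first form. We then choose $\sigma$ so close to $\sigma_*$ that the second form is small enough, $\kappa\ge\varepsilon$, and $\sigma,\pi\in[\rho,1-\rho]$. Next we choose $A$ so that $\ell\ge2$ and $\varphi(1)>0$, and $L\ge1$ so that $\varphi(t+1)<\varphi(t)$ for $t\ge L$. Put $\Phi=\max_{t\in\naturals}\varphi(t)$ and $D=\Phi+2$. All these choices depend only on the rule and on the constants $q,J$.

\emph{Prices and rivals.} We attach linear forms $Z_i(u)$ and $Y_i(u)$ to each item $i$. For the first $q+1$ items of $I_j$, the forms $Z_i$ are $u_0,\dots,u_q$. For the last item, $Z_i=W(u_0+\dots+u_q)$ and $Y_i=0$. We choose the other $Y_i$ with rational coefficients so that
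\[
\sum_{i\in I_j}Z_i(u)Y_i(u)=-D\,P_j(u)\qquad\text{when }u_0=1.
\]
The sum $Z=\sum_{i\in I_j}Z_i(u)$ is the same for all blocks. Take the positive integer $W$ so large that $|Y_i(u)|\le\varepsilon Z/2-D$ for all items $i$ and all $u\in\naturals^{q+1}$ with $u_0=1$.

For $i,i'\in I_j$, let $M_{ii'}=\kappa$ if $i=i'$, and $M_{ii'}=\varepsilon$ otherwise. Define
\[
T_i(u)=\sum_{i'\in I_j}M_{ii'}Z_{i'}(u)+\ell u_0-Y_i(u),
\]
so that $T_i(u)\ge\varepsilon Z/2$ when $u_0=1$. The third form is $-\Lambda^{-1}\sum_iz_iz_{i^*}$. Here $\Lambda$ is a positive integer such that this form is small enough, $\kappa\varepsilon\Lambda^2\ge2$, and all $\Lambda T_i$ have integer coefficients.

For each item $i$, consider the four constraints
\begin{equation}\label{eq:cons}
u_0\le z_i,\qquad z_i\le Z_i(u),\qquad z_{i^*}\le\Lambda T_i(u),\qquad z_{i^*}\ge\Lambda T_i(u).
\end{equation}
Write each of them as $R\le0$, where $R$ is the difference of its two sides. Create $L$ rivals for it, and let $t_R$ count the selected ones. The fourth form is $\varepsilon'\sum_Rt_R(2R-u_0)$, where the rational $\varepsilon'>0$ makes its norm at most $\min(1,\theta/4)$. The number of candidates is fixed, and the final score is
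\[
F=\text{const}+\sum_{c\text{ variable or price}}(\kappa z_c^2+\ell z_c)+\sum_jG_j+\varphi(t)+\varepsilon'\sum_Rt_R(2R-u_0),
\]
where
\[
G_j=\sum_{i,i'\in I_j}M_{ii'}z_iz_{i'}+\sum_{i\in I_j}(\ell-z_{i^*}/\Lambda)z_i .
\]
Adding one copy of an ordinary candidate changes the fourth form by at most $1$. Since $\ell\ge2$, a winning committee contains all copies of the variable candidates. In particular, $u_0=1$.

\emph{The value of a block.} Suppose that $u_0=1$, and that $z_{i^*}=\Lambda T_i(u)$ and $0\le z_i\le Z_i$ for all $i\in I_j$. Put $\zeta=\sum_{i\in I_j}z_i$. Then
\[
G_j=-\sum_{i,i'}M_{ii'}z_i(Z_{i'}-z_{i'})+\sum_iz_iY_i\le-\varepsilon\zeta(Z-\zeta)+\sum_iz_iY_i .
\]
The last sum is at most $\zeta(\varepsilon Z/2-D)$. It is also at most $-DP_j(u)+(Z-\zeta)(\varepsilon Z/2-D)$. Therefore
\begin{equation}\label{eq:block}
G_j\le\begin{cases}-D\zeta&\text{if }\zeta\le Z/2,\\ -DP_j(u)-D(Z-\zeta)&\text{if }\zeta\ge Z/2,\end{cases}
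\end{equation}
and $G_j=-DP_j(u)$ if $\zeta=Z$.

\emph{Correctness.} Suppose that a winning committee contains $p$. It has fewer than $L$ other tests, as otherwise removing $p$ would improve it. So $p$ can be exchanged for a rival for any constraint $R\le0$, which changes the score by $\varepsilon'(2R-1)$. Hence all the constraints~\eqref{eq:cons} hold, and the fourth form is nonpositive. Removing all the tests and all the items of $I_j$ changes the score by at least $-\Phi-G_j$, so $G_j>-D$. Since $\zeta\ge1$, this excludes the first case of~\eqref{eq:block}. The second case gives $P_j(u)<1$, and so $P_j(u)<0$. Thus we have a solution.

Conversely, take a solution and set $u_0=1$. Use $u$ as the numbers of copies of the variable candidates. Take $Z_i(u)$ copies of each item $i$ and $\Lambda T_i(u)$ copies of $i^*$. These are positive integers. Consider a winning committee. If $z_{i^*}<N_{i^*}$, then adding all the missing copies of $i^*$ gains at least
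\[
(N_{i^*}-z_{i^*})\bigl(\kappa N_{i^*}+\ell-z_i/\Lambda-1\bigr).
\]
This is positive, because $\kappa N_{i^*}\ge\kappa\Lambda\varepsilon Z/2\ge Z/\Lambda$. So all copies of the price candidates are selected, and~\eqref{eq:block} applies.

The only constraints that can fail are $u_0\le z_i$, so $2R-u_0\le1$ for every $R$. Each form $2R-u_0$ has norm at least $1$, so the value of the fourth form is at most its norm, and hence at most $1$. Since $P_j(u)\le-1$, an incomplete block has $G_j\le-DP_j(u)-D$ by~\eqref{eq:block}. If some block were incomplete, the set of all non-tests would beat our committee by at least $D-\Phi-1>0$. Hence all blocks are complete and all constraints hold. Now every rival is strictly worse than $p$, and $\varphi(1)>\varphi(0)$. So the committee contains $p$.
\end{proof}

For $a\le b$, the quadratic part of the score is nonpositive in all directions that preserve the committee size. We show that this reduces all relevant comparisons between committees to linear conditions and a single quadratic inequality.

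\begin{theorem}\label{thm:quaddec}
If $d=e=2$ and $a\le b$, then $(f,g)$-\textsc{Cloning} is decidable.
\end{theorem}
\begin{proof}
After scaling, $F(z)=z^{\top}Qz+\ell^{\top}z$ for a symmetric integer matrix $Q$ and an integer vector $\ell$. If the coordinates of a real vector $z$ sum to zero, then $y_v=-x_v$, so $z^{\top}Qz$ is a positive multiple of $(a-b)\sum_vx_v^2$. Thus
\begin{equation}\label{eq:nsd}
z^{\top}Qz\le0\qquad\text{whenever}\qquad\textstyle\sum_cz_c=0.
\end{equation}
Let $\Gamma=\sum_{c,c'}|Q_{cc'}|+\sum_c|\ell_c|$. Call $z\in\naturals^C$ \emph{stable} if $(Qz)_c\ge-\Gamma$ whenever $z_c>0$. A maximizer of $F$ on any box is stable, because removing one member cannot improve it.

We claim that we can compute a number $B$ with the following property. If $z$ is stable and $z'$ maximizes $F$ on the box of $z$, then at least one of these holds:
\begin{itemize}
\item $z'$ is \emph{small}: $|z'|\le B$;
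\item $z'$ is \emph{near} $z$: for each $c$, either $z_c-z'_c\in\{-1,0\}$ or $|(Q(z+z'))_c|\le B$.
\end{itemize}

Let $I=\{c:z'_c<z_c\}$. It suffices to compute a bound for each possible set $I$. For $c\in I$ we have $(Qz)_c\ge-\Gamma$ by stability, and $(Qz')_c\le\Gamma$ because a copy of $c$ can be added to $z'$. Let $\delta$ agree with $z-z'$ on $I$ and vanish elsewhere. Outside $I$, the entries of $z-z'$ are $-1$ or $0$. So $\delta$ lies in the polyhedron
\[
\mathcal{P}_I=\{\delta\ge0:\ \delta_c=0\text{ for }c\notin I,\ (Q\delta)_c\ge-3\Gamma\text{ for }c\in I\}.
\]
Linear programming tells us which of the following two cases holds.

\emph{All the functions $(Q\delta)_c$ with $c\in I$ are at most some $B_I$ on $\mathcal{P}_I$.} Then $(Qz)_c-(Qz')_c\le B_I+\Gamma$ for $c\in I$. Together with $(Qz)_c\ge-\Gamma$ and $(Qz')_c\le\Gamma$, this gives $|(Q(z+z'))_c|\le B_I+3\Gamma$. So $z'$ is near $z$ for $B\ge B_I+3\Gamma$.

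\emph{Some function $(Q\delta)_{c_0}$ with $c_0\in I$ is unbounded on $\mathcal{P}_I$.} Then we can compute a rational direction $\omega\ge0$, supported on $I$, with $(Q\omega)_c\ge0$ for all $c\in I$ and $(Q\omega)_{c_0}>0$. It satisfies $\omega^{\top}Q\omega\ge0$. By slightly increasing $\omega_{c_0}$ and rescaling, we obtain a rational $\omega\ge0$, supported on $I$, with $|\omega|=1$ and $\omega^{\top}Q\omega>0$. Put $k=|z'|$. We have $\omega^{\top}Qz'\le\Gamma$, and $z'^{\top}Qz'\ge-\Gamma k$ because $z'$ is stable. Applying~\eqref{eq:nsd} to $z'-k\omega$ gives
\[
0\ge z'^{\top}Qz'-2k\,\omega^{\top}Qz'+k^2\omega^{\top}Q\omega\ge-3\Gamma k+k^2\omega^{\top}Q\omega .
\]
So $z'$ is small for $B\ge3\Gamma/\omega^{\top}Q\omega$. This proves the claim.

By the claim, $z$ is a witness if and only if it is admissible and stable, and $F(z)\ge F(z')$ for all small and all near vectors $z'$ in its box. For a near vector, every product in
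\[
F(z)-F(z')=\sum_c(z_c-z'_c)\bigl((Q(z+z'))_c+\ell_c\bigr)
\]
has an integer factor in a known finite range. Splitting on the values of these factors expresses the comparison with all near vectors in Presburger arithmetic.

There are finitely many small vectors. We split into cases according to which of them lie in the box of $z$, which is also a Presburger condition. In each case the comparison with small vectors is a single inequality $F(z)\ge\beta$ with a known constant $\beta$. By~\cite{gs}, the vectors that satisfy all the other conditions form a computable finite union of sets $z^0+\naturals z^1+\dots+\naturals z^r$. On each of these sets, $F(z)\ge\beta$ is one quadratic inequality in nonnegative integer variables, and its solvability is decidable by~\cite{ddm}.
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
rules & example $(f,g)$ & cloning & source\\
\midrule
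$d\ne e$, or $d=e\le1$ & $(x^3,y^2)$ & decidable & Proposition~\ref{prop:unequal}\\
$d=e=2$, $a\le b$ & $(x^2,2y^2)$ & decidable & Theorem~\ref{thm:quaddec}\\
$d=e=2$, $a>b$ & $(2x^2,y^2)$ & undecidable & Theorem~\ref{thm:quad}\\
$d=e\ge3$ & $(x^3,y^3)$ & undecidable & Theorem~\ref{thm:high}\\
\bottomrule
\end{tabular}
\caption{\label{tab:all}$(f,g)$-\textsc{Cloning} for polynomial rules. Here $d,e$ are the degrees and $a,b$ are the leading coefficients of $f,g$.}
\end{table}

Table~\ref{tab:all} collects the classification. It also tells us how many clones can be useful.

\begin{corollary}
For a polynomial rule, the following are equivalent: (a)~there is a computable function of $m$ and $n$ that bounds the number of copies needed in every \emph{yes}-instance of $(f,g)$-\textsc{Cloning}; (b)~the rule belongs to one of the first two rows of Table~\ref{tab:all}.
\end{corollary}
\begin{proof}
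Such a bound decides the problem by a finite search. Conversely, if the problem is decidable, we can list the finitely many \emph{yes}-instances with given $m$ and $n$, and search for a witness for each of them.
\end{proof}

\section{Conclusion and Further Research}

We have determined which polynomial net-approval rules have a decidable cloning problem. Under these rules a fixed committee size would make the problem a finite search, so the undecidability comes from letting the votes determine the size.

Two questions remain open. When every candidate is clonable, our positive results still apply, but we have proved undecidability only for $f(x)=g(x)=x^3$, and the classification may be different. We have also made no attempt to optimize our algorithms, and the exact complexity of the decidable cases is not settled here.

\begin{thebibliography}{99}
\bibitem{ddm} A.~Del Pia, S.~S.~Dey, and M.~Molinaro. Mixed-integer quadratic programming is in NP. \emph{Mathematical Programming}, 162:225--240, 2017.
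\bibitem{efs} E.~Elkind, P.~Faliszewski, and A.~Slinko. Cloning in elections: Finding the possible winners. \emph{Journal of Artificial Intelligence Research}, 42:529--573, 2011.
\bibitem{fst} P.~Faliszewski, A.~Slinko, and N.~Talmon. The complexity of multiwinner voting rules with variable number of winners. arXiv:1711.06641, 2017.
\bibitem{fkp} R.~Freeman, A.~Kahng, and D.~M.~Pennock. Proportionality in approval-based elections with a variable number of winners. In \emph{Proceedings of IJCAI}, pages 132--138, 2020.
\bibitem{gs} S.~Ginsburg and E.~H.~Spanier. Semigroups, Presburger formulas, and languages. \emph{Pacific Journal of Mathematics}, 16:285--296, 1966.
\bibitem{jer} R.~Jeroslow. There cannot be any algorithm for integer programming with quadratic constraints. \emph{Operations Research}, 21:221--224, 1973.
\bibitem{kil} D.~M.~Kilgour. Approval elections with a variable number of winners. \emph{Theory and Decision}, 81:199--211, 2016.
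\bibitem{lm} M.~Lackner and J.~Maly. Approval-based shortlisting. In \emph{Proceedings of AAMAS}, 2021. Full version: arXiv:2005.07094.
\bibitem{mat} Yu.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{nr} M.~Neveling and J.~Rothe. The complexity of cloning candidates in multiwinner elections. In \emph{Proceedings of AAMAS}, 2020.
\bibitem{odo} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{tid} T.~N.~Tideman. Independence of clones as a criterion for voting rules. \emph{Social Choice and Welfare}, 4:185--206, 1987.
\end{thebibliography}

\end{document}
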